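\documentclass[reprint,nofootinbib,amsmath,amssymb,aps]{revtex4-2}
\usepackage{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Relative Entropy of Random States from a Two-by-Two Average}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self-contained proof of Kudler-Flam's formula for the relative entropy between the reduced density matrices of two independent Haar random pure states on $\mathbb{C}^{d_A}\otimes\mathbb{C}^{d_B}$, for $d_A\le d_B$. The key fact is that, for a Wishart matrix $W$ in this range, the mean of $\Tr W\log W$ has second difference $1$ in the subsystem dimension. An average over $2\times2$ unitaries reduces this fact to counting the rank of a matrix. No replicas, eigenvalue densities or orthogonal polynomials are used, and Page's entropy formula is a by-product rather than an input. We recover the known exact mean for all $d_A\le d_B$, and it lies within $3/(2d_B)$ of the asymptotic formula. We also show that the ratio of the relative entropy to that formula tends to one in probability as $d_A\to\infty$, uniformly in $d_B\ge d_A$.
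\end{abstract}

\maketitle

\paragraph*{Introduction.}

How well can two generic quantum states be told apart by an observer who holds only part of the system? The question arises in hypothesis testing, in the theory of thermalization and in black hole physics. Random states provide a setting in which it has an exact answer.

The standard measure of distinguishability is the relative entropy
\begin{align}
 D(\rho\|\sigma):=\Tr\rho\,(\log\rho-\log\sigma),
\end{align}
which is $+\infty$ unless the support of $\rho$ lies in that of $\sigma$. Let $\rho$ and $\sigma$ be the reductions to $A$ of two independent Haar random pure states on $\mathbb{C}^{d_A}\otimes\mathbb{C}^{d_B}$. Kudler-Flam \cite{KF} found that, for large dimensions with $c=d_A/d_B\le1$, the mean relative entropy is
\begin{align}
 \Phi(c):=1+\frac c2+\Big(\frac1c-1\Big)\log(1-c),
 \label{Phi}
\end{align}
where $\Phi(1):=3/2$. That derivation counts non-crossing permutations and continues the resulting hypergeometric functions in a replica index. It was extended, and related to free probability, in Ref.~\cite{KNR}. One can also obtain \eqref{Phi} from the Marchenko--Pastur law \cite{MP}, with a separate estimate for the small eigenvalues of $\sigma$.

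The shortest proof we know of is due to Wei \cite{Wei}, who found the exact mean in finite dimensions. It reduces $\Tr\rho\log\sigma$ to a log-determinant and quotes Page's formula \cite{Page} for $\Tr\rho\log\rho$. The quoted formula is the hard part. Its classical proofs \cite{FK,SR,Sen} start from the joint density of the eigenvalues, and the shorter ones \cite{SR,Sen} go on to evaluate logarithmic integrals of Laguerre polynomials. A recent derivation uses characters of the symmetric group and a continuation from integer moments \cite{vG}. Closest in spirit to our argument is that of Huang, Wei, Wei and Forrester \cite{HWWF}, who obtain difference equations in the dimension for mean entropies from lattice equations for tau functions.

We keep Wei's reduction and replace the hard part by a direct calculation with Gaussian vectors. This gives the following.
\begin{enumerate}
 \item[$\star$] For $d_A\le d_B$, Page's formula follows from the recurrence $F_{k+1}-2F_k+F_{k-1}=1$, which we prove with one $2\times2$ matrix and elementary integrals. The formula is old. To our knowledge this proof of it, Lemmas~\ref{two} and \ref{rec} below, is new.
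 \item[$\star$] For all $d_A\le d_B$, the mean relative entropy is within $3/(2d_B)$ of \eqref{Phi}. The endpoint $d_A=d_B$ needs no additional spectral estimate. For $d_A>d_B$, the relative entropy is almost surely infinite.
 \item[$\star$] For $d_A\le d_B$, formula \eqref{Phi} describes an individual pair of states with mean relative error at most $8/\sqrt{d_A}$. This additional statement is proved in the supplemental material, using the Gaussian Poincar\'e inequality.
\end{enumerate}

\paragraph*{Random Mixed States.}

Write $m=d_A$ and $n=d_B$, and let $\av{\cdot}$ denote expectation. Let $X$ and $Y$ be independent $m\times n$ matrices whose entries are independent standard complex Gaussians, so that $\av{|X_{i\alpha}|^2}=1$. A normalized Gaussian vector is a Haar random state, so we may define $\rho$ and $\sigma$ by
\begin{align}
 W:=XX^\dagger=t\rho,\qquad W':=YY^\dagger=t'\sigma,
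\end{align}
with $t=\Tr W$ and $t'=\Tr W'$.

If $m>n$, the kernel of $\sigma$ contains a unit vector $v$ depending only on $Y$. Almost surely $X^\dagger v\neq0$, so $v^\dagger\rho v>0$ and $D(\rho\|\sigma)=\infty$. From now on $m\le n$, and both states are almost surely invertible.

Let $\gamma_k$ denote the squared length of a standard Gaussian vector in $\mathbb{C}^k$. It has density $r^{k-1}e^{-r}/(k-1)!$ and mean $k$. Put $\psi_k:=\av{\log\gamma_k}$. From the density,
\begin{align}
 \av{\gamma_k\log\gamma_k}=k\psi_{k+1},\qquad \psi_{k+1}-\psi_k=\frac1k,
 \label{gamma}
\end{align}
where the second identity is an integration by parts.

We remove the normalization as in Ref.~\cite{Page}. The length of a Gaussian vector is independent of its direction, so $t$ and $t'$ are independent copies of $\gamma_{mn}$ and are independent of $(\rho,\sigma)$. Set
\begin{align}
 G&:=\frac1{mn}\Tr W(\log W-\log W')\nonumber\\
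  &\phantom{:}=\frac t{mn}\big[D(\rho\|\sigma)+\log t-\log t'\big].
 \label{G}
\end{align}
Averaging over $t$ and $t'$ alone, \eqref{gamma} gives
\begin{align}
 \av{G}_{t,t'}=D(\rho\|\sigma)+\frac1{mn}.
 \label{radial}
\end{align}
It remains to average the two traces in $G$. For the first, we need one fact about $2\times2$ matrices.

\begin{lemma}\label{two}
Let $M=U^\dagger\operatorname{diag}(a,b)\,U$, where $0<a\le b$ are fixed and $U\in U(2)$ is Haar random. Then
\begin{align}
 \av{2\log M_{11}-\log\det M}=\av{|M_{12}/M_{11}|^2}.
 \label{twoeq}
\end{align}
\end{lemma}

\noindent\emph{Proof.}
Both sides vanish if $a=b$, so let $a<b$. The height of a uniform point on the Bloch sphere is uniformly distributed (Archimedes' theorem). Hence $u:=M_{11}$ is uniform on $[a,b]$. The trace and determinant of $M$ give $|M_{12}|^2=u(a+b-u)-ab$. The two sides of \eqref{twoeq} are therefore the averages over $[a,b]$ of
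\begin{align*}
 2\log u-\log ab\qquad\text{and}\qquad\frac{a+b}u-1-\frac{ab}{u^2}.
\end{align*}
Both averages equal $\frac{a+b}{b-a}\log\frac ba-2$. \hfill$\square$

\medskip
We now enlarge the subsystem one dimension at a time. Let $x_1,x_2,\dots$ be independent standard Gaussian vectors in $\mathbb{C}^n$, of which the first $m$ are the columns of $X^\dagger$. With $0\log0=0$, define
\begin{align}
 Q_k:=\sum_{i=1}^kx_ix_i^\dagger,\qquad F_k:=\av{\Tr Q_k\log Q_k}.
\end{align}
The matrix $Q_m=X^\dagger X$ has the same nonzero eigenvalues as $W$, so $F_m=\av{\Tr W\log W}$.

\begin{lemma}\label{rec}
For $1\le k\le n$,
\begin{align}
 F_{k+1}-2F_k+F_{k-1}=1.
 \label{receq}
\end{align}
\end{lemma}

\noindent\emph{Proof.}
Fix $s>0$ and put $L_j:=\log\det(I+Q_j/s)$. Let $R:=(s+Q_{k-1})^{-1}$, let $Z$ be the $n\times2$ matrix with columns $x_k$ and $x_{k+1}$, and set
\begin{align}
 M:=I_2+Z^\dagger RZ .
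\end{align}
The identity $\det(I+BC)=\det(I+CB)$ gives
\begin{align*}
 \log M_{11}&=L_k-L_{k-1},\\
 \log\det M&=L_{k+1}-L_{k-1}.
\end{align*}
These are integrable because $0\le L_j\le\Tr Q_j/s$. Also $(s+Q_k)Rx_k=M_{11}x_k$, so
\begin{align*}
 M_{12}/M_{11}=x_k^\dagger(s+Q_k)^{-1}x_{k+1}.
\end{align*}

The matrix $Z$ is independent of $R$ and has the same law as $ZU$ for every $U\in U(2)$. Thus the law of $M$ is invariant under unitary conjugation, and Lemma~\ref{two} applies conditionally on its eigenvalues:
\begin{align}
 \av{2L_k-L_{k+1}-L_{k-1}}
 &=\big\langle|x_k^\dagger(s+Q_k)^{-1}x_{k+1}|^2\big\rangle\nonumber\\
 &=\big\langle x_k^\dagger(s+Q_k)^{-2}x_k\big\rangle\nonumber\\
 &=\frac1k\av{\Tr Q_k(s+Q_k)^{-2}}.
 \label{key}
\end{align}
The second line averages over $x_{k+1}$. The third uses the symmetry among $x_1,\dots,x_k$.

Integrate \eqref{key} over $s\in(0,\infty)$. On the right, each nonzero eigenvalue $\lambda$ of $Q_k$ contributes $\int_0^\infty\lambda(s+\lambda)^{-2}ds=1$ to the trace. The result is $\av{\operatorname{rank}Q_k}/k=1$. On the left, sum the identity\footnote{An antiderivative of the integrand is $\lambda\log(1+s)+s\log s-(s+\lambda)\log(s+\lambda)$. The absolute value of the integrand is at most $2\lambda-\log s$ for $s\le1$ and at most $(\lambda+\lambda^2)/s^2$ for $s\ge1$. Since $\langle\Tr Q_j^2\rangle<\infty$, Fubini's theorem allows us to exchange the integral and the average.}
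\begin{align*}
 \lambda\log\lambda=\lambda+\int_0^\infty\Big[\frac\lambda{1+s}-\log\Big(1+\frac\lambda s\Big)\Big]ds
\end{align*}
over the eigenvalues of $Q_j$ and average, to get
\begin{align*}
 F_j=jn+\int_0^\infty\Big[\frac{jn}{1+s}-\av{L_j}\Big]ds .
\end{align*}
Terms linear in $j$ cancel in a second difference, so the left side of \eqref{key} integrates to $F_{k+1}-2F_k+F_{k-1}$. \hfill$\square$

\medskip
We have $F_0=0$. The only nonzero eigenvalue of $Q_1$ is $|x_1|^2$, so $F_1=n\psi_{n+1}$ by \eqref{gamma}. The solution of \eqref{receq} with these initial values gives
\begin{align}
 \av{\Tr W\log W}=mn\,\psi_{n+1}+\frac{m(m-1)}2 .
 \label{first}
\end{align}
This is Page's formula: on substituting $W=t\rho$, it becomes $-\av{\Tr\rho\log\rho}=\psi_{mn+1}-\psi_{n+1}-\frac{m-1}{2n}$.

For the second trace in $G$ we use the Gram--Schmidt, or Bartlett, factorization \cite{Goodman}. The determinant of $W'$ is the product over $i$ of the squared distance from the $i$th row of $Y$ to the span of the earlier rows. Given those rows, this is the squared length of a standard Gaussian vector in a space of dimension $n-i+1$, so it has the law of $\gamma_{n-i+1}$. As in Ref.~\cite{Wei}, we average over the first state before the second. Since $\av W=nI$,
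\begin{align}
 \av{\Tr W\log W'}=n\av{\log\det W'}=n\!\!\sum_{j=n-m+1}^n\!\!\psi_j .
 \label{second}
\end{align}
The average converges absolutely, also for $m=n$, because $\Tr|\log W'|\le\Tr W'-\log\det W'$.

By \eqref{gamma}, $\psi_{n+1}-\psi_j=\sum_{k=j}^n1/k$, and therefore
\begin{align}
 \sum_{j=n-m+1}^n\!\!(\psi_{n+1}-\psi_j)=\!\!\sum_{k=n-m+1}^n\!\!\Big(1-\frac{n-m}k\Big).
 \label{sum}
\end{align}
Subtracting \eqref{second} from \eqref{first}, dividing by $mn$ and using \eqref{radial}, we obtain Wei's exact mean \cite{Wei} in the form
\begin{align}
 \av{D(\rho\|\sigma)}={}&1+\frac{m-1}{2n}-\frac1{mn}\nonumber\\
 &-\frac{n-m}m\sum_{k=n-m+1}^n\frac1k .
 \label{exact}
\end{align}

Finally, for $m<n$, comparing the sum with an integral gives
\begin{align*}
 0\le\log\frac n{n-m}-\!\!\sum_{k=n-m+1}^n\frac1k\le\frac1{n-m}-\frac1n .
\end{align*}
Multiplying by $(n-m)/m$, we find
\begin{align*}
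 0\le\av{D(\rho\|\sigma)}-\Phi\Big(\frac mn\Big)+\frac1{2n}+\frac1{mn}\le\frac1n .
\end{align*}
For $m=n$ the middle expression is zero by \eqref{exact}. We have proved the main result of Ref.~\cite{KF}, with an explicit error.

\begin{theorem}\label{main}
Let $\rho$ and $\sigma$ be the reductions to $\mathbb{C}^{d_A}$ of independent Haar random pure states on $\mathbb{C}^{d_A}\otimes\mathbb{C}^{d_B}$. If $1\le d_A\le d_B$, the mean relative entropy is \eqref{exact} with $m=d_A$ and $n=d_B$, and
\begin{align}
 \Big|\av{D(\rho\|\sigma)}-\Phi\Big(\frac{d_A}{d_B}\Big)\Big|\le\frac3{2d_B}.
 \label{maineq}
\end{align}
If $d_A>d_B$, then $D(\rho\|\sigma)=\infty$ almost surely.
\end{theorem}

The two dimensions need not grow at the same rate. The expansion $\Phi(c)=\frac c2+\sum_{j\ge1}\frac{c^j}{j(j+1)}$ shows that
\begin{align}
 c\le\Phi(c)\le\tfrac32c\qquad(0<c\le1).
 \label{linear}
\end{align}
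So the relative error in \eqref{maineq} is at most $3/(2d_A)$, however large $d_B$ is. In the supplemental material we prove the corresponding bound for individual pairs of states: for $d_A\le d_B$,
\begin{align}
 \av{\Big|\frac{D(\rho\|\sigma)}{\Phi(d_A/d_B)}-1\Big|}\le\frac8{\sqrt{d_A}} .
 \label{typical}
\end{align}

\paragraph*{Black Hole Microstates.}

Ref.~\cite{KF} argues from the gravitational path integral that microstates with two extremal surfaces of fixed areas $A_1$ and $A_2$ behave as the random states above, with $d_A=e^{A_1/4G_N}$ and $d_B=e^{A_2/4G_N}$. This identification is a physical input, and we do not prove it. If it is granted and $A_1\le A_2$, then by \eqref{linear} the predicted relative entropy lies between $1$ and $3/2$ times $e^{-(A_2-A_1)/4G_N}$. By \eqref{typical}, an individual pair of microstates matches the prediction with mean relative error at most $8e^{-A_1/8G_N}$. The approximation is thus controlled even when the relative entropy is itself exponentially small.

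\paragraph*{Subsystem Eigenstate Thermalization.}

The application to thermalization in Ref.~\cite{KF} needs random states to be close in trace norm to one fixed state. It uses Pinsker's inequality, $\|\rho-\sigma\|_1^2\le2D(\rho\|\sigma)$ \cite{OP}. In the random ensemble this step holds for all $m\le n$. Each term on the right of \eqref{sum} is at most $m/n$, so $\av{D(\rho\|\sigma)}\le3m/(2n)$. Since $\av\sigma=I/m$, convexity gives
\begin{align}
 \av{\|\rho-I/m\|_1}\le\av{\|\rho-\sigma\|_1}\le\sqrt{3m/n}.
\end{align}
A bound of this order is also a well-known consequence of Lubkin's formula for the mean purity \cite{Lubkin}.

\paragraph*{Discussion.}

We close with three remarks. (i) Low-rank updates of a resolvent, combined with symmetry among the vectors, are standard in random matrix theory \cite{MP,PS}. They usually lead to an equation that closes only in the limit of large dimension. Here Lemma~\ref{two} makes the calculation exact, and the integral over $s$ erases everything about the spectrum except the rank. This is why no eigenvalue density is needed. (ii) Lemma~\ref{two} uses complex amplitudes. For real amplitudes $M_{11}$ is not uniform, and it would be interesting to find a substitute. (iii) We do not claim that the rate in \eqref{typical} is optimal. The exact variance has been computed by Wei and Wei \cite{WW} with zonal and Laguerre polynomials, and they deduce that it vanishes as $d_A\to\infty$ with $d_B-d_A$ fixed. One may ask whether it too satisfies a recurrence with an elementary proof.

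\onecolumngrid
\section*{Supplemental Material}

\section{Self-averaging of the relative entropy}

Here we prove \eqref{typical}. Theorem~\ref{main} does not depend on this section. We use the Gaussian Poincar\'e inequality \cite{Ledoux}: if $f$ is a locally Lipschitz, square-integrable function of independent real Gaussians of variance $1/2$, then $\Var f\le\frac12\av{|\nabla f|^2}$. Applying it to traces of random matrices is a standard technique \cite{PS}.

Let $m\le n$, write $D=D(\rho\|\sigma)$, and let $\|\cdot\|_2$ be the Hilbert--Schmidt norm. Put $V=W/n$ and $V'=W'/n$, and define
\begin{align}
 K:=G+\frac{t'-t}{mn}=\frac1m\Tr\big[V\log V-V\log V'-V+V'\big],
 \qquad
 H:=\Tr\big[V'-I-\log V'\big].
\end{align}
By \eqref{radial}, $D-\av D$ is the average of $K-\av K$ over $t$ and $t'$. The average $\av K_X$ over $X$ alone equals $H/m$ plus a constant. Jensen's inequality and the triangle inequality therefore give
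\begin{align}
 \av{|D-\av D|}\le\av{|K-\av K|}\le\av{\sqrt{\Var_XK}}_Y+\frac1m\sqrt{\Var H}.
 \label{split}
\end{align}

We begin with $H$. Jensen's inequality and \eqref{gamma} give $n\psi_{n+1}=\av{\gamma_n\log\gamma_n}\ge n\log n$. Each term on the right of \eqref{sum} is at most $m/n$, so
\begin{align}
 \av H=\sum_{j=n-m+1}^n(\log n-\psi_j)\le\frac{m^2}n .
 \label{meanH}
\end{align}
Split the $i$th row of $Y$ into its components orthogonal and parallel to the span of the earlier rows, and put $j=n-i+1$. Whatever the earlier rows are, the two squared lengths are independent, with the laws of $\gamma_j$ and $\gamma_{n-j}$ (where $\gamma_0=0$). Thus $H$ is a sum of $m$ independent terms of the form
\begin{align}
 \xi_j=\frac{\gamma_j+\gamma'_{n-j}}n-1-\log\frac{\gamma_j}n,\qquad n-m<j\le n,
\end{align}
where the prime marks an independent variable. We have $\Var(\gamma_j+\gamma'_{n-j})=n$, and \eqref{gamma} gives $\operatorname{Cov}(\gamma_j,\log\gamma_j)=1$. Moreover, $\Var\log\gamma_j=(\log\Gamma)''(j)=\sum_{l\ge j}l^{-2}\le j^{-1}+j^{-2}$. Since $n-j<m$ and $j\ge n-m+1\ge n/m$,
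\begin{align}
 \Var\xi_j\le\frac1n-\frac2n+\frac1j+\frac1{j^2}=\frac{n-j}{nj}+\frac1{j^2}\le\frac{2m^2}{n^2},
 \qquad\text{and hence}\qquad
 \frac1m\sqrt{\Var H}\le\frac{\sqrt{2m}}n .
 \label{varH}
\end{align}

Next fix $Y$. The function $X\mapsto K$ is locally Lipschitz, because singular values are Lipschitz in $X$ and $r^2\log r^2$ is locally Lipschitz on $[0,\infty)$. It grows at most polynomially. Wherever $X$ has full rank, its gradient with respect to the real and imaginary parts of $X$ is $\frac2{mn}(\log V-\log V')X$. The Poincar\'e inequality, the triangle inequality and $\av V=I$ give
\begin{align}
 \sqrt{\Var_XK}\le\frac{\sqrt2}{m\sqrt n}\Big[\av{\Tr V\log^2V}^{1/2}+\|\log V'\|_2\Big].
\end{align}
Each entry of $V$ has variance $1/n$, so $\av{\|V-I\|_2^2}=m^2/n$, and likewise for $V'$. Also $\lambda\log^2\lambda\le(\lambda-1)^2$, which is the inequality $|z|\le|\sinh z|$ at $\lambda=e^{2z}$. The first term in the bracket is therefore at most $m/\sqrt n$.

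For the second term, note that $V'-I-\log V'$ is positive semidefinite, so its Hilbert--Schmidt norm is at most its trace $H$. Hence $\|\log V'\|_2\le\|V'-I\|_2+H$. Averaging over $Y$ and using \eqref{meanH},
\begin{align}
 \av{\sqrt{\Var_XK}}_Y\le\frac{\sqrt2}{m\sqrt n}\Big[\frac{2m}{\sqrt n}+\frac{m^2}n\Big]
 =\frac{\sqrt2}n\Big[2+\frac m{\sqrt n}\Big]\le\frac{3\sqrt{2m}}n .
 \label{varK}
\end{align}

Inserting \eqref{varH} and \eqref{varK} into \eqref{split} and adding \eqref{maineq}, we obtain
\begin{align}
 \av{|D-\Phi(m/n)|}\le\frac{4\sqrt{2m}}n+\frac3{2n}\le\frac{8\sqrt m}n .
\end{align}
Division by $\Phi(m/n)\ge m/n$ proves \eqref{typical}. By Markov's inequality, $D/\Phi(m/n)\to1$ in probability as $m\to\infty$, uniformly in $n\ge m$.

\end{document}
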